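# THE IPF ALGORITHM WITH EQUAL PAIR MARGINALS: MINIMAL SUPPORTS AND EXPONENTIALLY MANY LIMIT CYCLES FOR A SUITABLE ORDERING

Claude

*Autonomous unpublished manuscript*

Asci and Piccioni ran the IPF algorithm on three binary variables whose pair marginals all equal one negatively correlated $2\times2$ table. When no joint table exists, they found that a single limit cycle, supported on six of the eight cells, attracts every positive table. We pose the same marginal problem for $n$ variables. For every fixed correlation in $(-1,0)$ and all large $n$, we show that some ordering of the pairs produces $2^{n-o(n)}$ attracting limit cycles with pairwise disjoint supports, each consisting of $2\lceil\log_2 n\rceil+2$ cells. The uniform table is attracted to one of them, and no ordering leaves fewer cells alive from this start.

*Keywords:* contingency tables, marginal problem, limit cycles, probabilistic method

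*AMS Subject Classification:* 62H17, 65C60

## 1. INTRODUCTION

Iterative Proportional Fitting (IPF) looks for a contingency table with prescribed marginals by imposing them one at a time, in a fixed cyclic order. If the marginal problem has a solution, the algorithm converges from every positive table [5]. If it has none, the theory is complete for two marginals. The even and the odd iterates then converge [3], [7], and the cells which vanish in the limit depend only on the marginals and on the zeros of the initial table [1], [4].

For three marginals, Asci and Piccioni [2] solved the following example. Code binary variables by $\pm1$ and prescribe for each pair the table

$$a_\varepsilon(u,v)=\begin{cases}\varepsilon & u=v\\ \frac12-\varepsilon & u\ne v.\end{cases}\tag{1}$$

With three variables there is no solution for $\varepsilon<\frac16$. The two constant cells then die out, and all positive tables approach the same cycle on the other six. So here too the degeneration is mild and does not depend on the start.

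We ask how much of this remains true when (1) is prescribed for all pairs of $n$ variables. The correlation in (1) is $-r$, where $r=1-4\varepsilon$. A solution would give the sum of the variables the variance $n-n(n-1)r$. Hence for each $\varepsilon<\frac14$ the problem is unsolvable once $n$ is large. With three variables all orderings of the pairs are equivalent, but this is no longer so.

We show that, for large $n$, the ordering alone can make both features fail essentially as badly as counting permits. Of the $2^n$ cells of the uniform table only about $2\log_2n$ survive, and other positive starts lead to $2^{n-o(n)}$ mutually singular limits. This happens even when $\varepsilon$ is fixed arbitrarily close to $\frac14$, where the marginals are almost uniform.

The nearest phenomenon we know of is the coexistence of stable cycles in AdaBoost [10], where the constraints are selected greedily. Our proof uses Hopfield's matrix for storing patterns [8], an elementary relative of the theorem of Friedgut, Kalai and Naor [6], and the classical series rule for Ising couplings. What has to be shown is that the required couplings can be generated with no freedom in the marginals, and with each pair fitted exactly once per cycle.

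Section 2 states the result together with the matching lower bound. Section 3 contains the construction.

## 2. THE RESULT

A *table* is a probability distribution on the cells $x\in\{-1,1\}^n$. It is *symmetric* if $p(x)=p(-x)$. For a pair $e=\{i,j\}$, let $p_e$ be the corresponding marginal, and put

$$T_e(p)(x)=p(x)\,\frac{a_\varepsilon(x_i,x_j)}{p_e(x_i,x_j)}.\tag{2}$$

An *ordering* is a list $e_1,\dots,e_L$ containing each of the $L=\binom n2$ pairs once. One cycle of the IPF is the map $\Phi=T_{e_L}\circ\dots\circ T_{e_1}$.

A *limit cycle* consists of a fixed point $p^{(\infty)}$ of $\Phi$ with positive pair marginals and of its intermediate tables, which all have the same support. A table $p$ *converges to the cycle* if $\Phi^j(p)\to p^{(\infty)}$. The cycle is *attracting* if all tables near $p^{(\infty)}$ converge to it. These include a nonempty open set of positive tables. A cell *survives* if its mass does not tend to zero along the steps of the algorithm.

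**Proposition 1.** Fix any ordering and any positive initial table.

(i) If $\frac14\le\varepsilon<\frac12$, all cells survive.

(ii) If $0<\varepsilon<\frac14$, at least $\lceil\log_2n\rceil+1$ cells survive. If the initial table is symmetric, at least $2\lceil\log_2n\rceil+2$ cells survive.

In case (i) an equal mixture of two product tables is a positive solution, so the IPF has a positive limit [5]. Part (ii) is the usual count for qualitatively independent sets (cf. [9]). Every pair takes all four values on the set $S$ of surviving cells. So the $2n$ functions $\pm x_i$ are distinct on $S$, and $2n\le2^{|S|}$. From a symmetric start $S=-S$, and since these functions are odd, $2n\le 2^{|S|/2}$.

For $n=3$ the second bound gives the six cells of [2]. Our result is that it is also attained for all large $n$.

**Theorem 2.** Let $0<\varepsilon<\frac14$. For every $n\ge n_0(\varepsilon)$ there is an ordering of the pairs with the following properties.

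(a) The IPF has at least $2^{\,n-5n^{0.99}}$ attracting limit cycles with pairwise disjoint supports, each support consisting of exactly $2\lceil\log_2n\rceil+2$ cells.

(b) The uniform table converges to one of these cycles.

By Proposition 1, neither the range of $\varepsilon$ nor the number of cells in (b) can be improved. The exponent in (a) is asymptotically optimal, since there are only $2^n$ cells. The ordering is obtained by the probabilistic method, and $n_0(\varepsilon)$ is very large. We make no claim about the lexicographic ordering or a typical one.

## 3. PROOF OF THEOREM 2

Put $d=\lceil\log_2n\rceil$, $N=d+1$ and $\kappa=\operatorname{artanh}r$. Constants depend only on $\varepsilon$, $n$ is large, and $\tilde O$ hides powers of $N$. Distances between tables are in $\ell^1$. We use two tolerances,
$$\sigma=\exp(-N^{22}),\qquad \zeta=\exp(-N^{43}).$$

If $p$ is symmetric, so is $T_e(p)$, and

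$$T_e(p)(x)\propto p(x)\,e^{\delta x_ix_j},\qquad \delta=-\kappa-\operatorname{artanh}E_p(x_ix_j).\tag{3}$$

We call $\delta$ the *increment* of the step. A list of steps multiplies the table by a constant times $\exp(\frac12x^TAx)$, where $A$ is the symmetric matrix of its increments. We shall arrange that the quadratic form produced by one cycle is maximal exactly on a set of $2N$ cells. A small core of variables will hold itself in place. Every other variable will be held by the core in whichever of two positions it occupies.

We need the matrix Bernstein inequality [11, Theorem 1.4] in the following form. Let $Y_j$ be independent symmetric matrices of order at most $n$, possibly scalars, with $\|Y_j\|\le M$ and $\|\sum EY_j^2\|\le V$. Then

$$\Big\|\sum (Y_j-EY_j)\Big\|\le N\sqrt V+2N^2M\tag{4}$$

except with probability at most $2ne^{-N^2/4}$. We write *w.h.p.* when the exceptional probability is smaller than every power of $n$.

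### 3.1. Labels and supports

Let $G=\{-1,1\}^{\{0,\dots,d\}}$, with coordinatewise multiplication. Choose integers $h,h'\equiv d \pmod 2$ with $h=d\min(r/2,1/10)+O(1)$ and $h'=\sqrt{d\log d}+O(1)$. Define

$$R=\Big\{c\in G: c(0)=-1,\ \sum_{s\ge1}c(s)=-h\Big\},\qquad B=\Big\{c\in G:\Big|\sum_{s\ge1}c(s)\Big|\le \frac h2\Big\},$$

and define $Q$ like $R$, with $h'$ in place of $h$. Binomial estimates give $|R|\ge n^{0.99}$, $|Q|\ge n/N^2$ and $|G\setminus B|\le 2^Nn^{-\gamma}$, for some $\gamma=\gamma(\varepsilon)\in(0,0.1)$. Write $\bar c=N^{-1}\sum_s c(s)$.

The variables will be $n$ of the $2^d$ *classes* $\{y,-y\}\subset G$. Put $\rho=n^{-0.01}$ and treat the classes independently. With probability $2\rho$ a class becomes a *core* variable $i$, and a random one of its two elements becomes its *label* $y_i$. With probability $\frac13$ it becomes a *free* variable. W.h.p. this gives fewer than $n$ variables, and we add unused classes as further free variables.

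Let $Z$ be the core and $z=|Z|$. By (4) we can fix an outcome with the following three properties.

First,
$$\sum_{i\in Z}\varphi(y_i)=\rho\sum_{y\in G}\varphi(y)+\tilde O(\sqrt n)\tag{5}$$
whenever $\varphi(y)$ is a product of at most four coordinates of $y$, times $1_X(y'y)$, with $y'\in G$ and $X\in\{G,R,Q,B\}$. In particular $z\sim\rho2^N\in[2n^{0.99},4n^{0.99}]$.

Second, for each $c\ne\pm\mathbf1$ the number of core pairs with $y_iy_j=c$ is $2^d\rho^2+\tilde O(\sqrt n)$. Indeed the quadruples $\{\pm y,\pm yc\}$ contribute independently.

Third, and for the same reason, for each $c\neq\pm\mathbf 1$ at least $n/20$ pairs of free variables have product $\pm c$.

A *labeling* $\eta$ chooses a label $y_v$ in the class of each free variable $v$. There are $2^{n-z}$ labelings. Given $\eta$, put
$$\xi^s=(y_i(s))_{i\le n},\qquad S=S_\eta=\{\pm\xi^0,\dots,\pm\xi^d\}.$$
By (5) the $\xi^s$ are almost orthogonal on the core. So $|S|=2N$, and the core part of a cell of $S$ determines $s$ and the sign. The rest of the cell then determines $\eta$. Thus **the sets $S_\eta$ are pairwise disjoint.**

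The *type* of a pair $\{i,j\}$ is $c=y_iy_j$, and its *class* is $\pm c$. The class does not depend on $\eta$, and the pairs in one class form a matching. Since $c\ne\pm\mathbf1$, every pair takes all four values on $S$.

For a symmetric matrix put
$$\|A\|_*=\|A\|+\max_{\xi\in S\cup\{\mathbf1\}}\|A\xi\|_\infty .$$
This is at most twice the largest row sum. Row sums always refer to absolute values.

Let $m\asymp n^{0.98}$ be the integer part of half the smallest number of core pairs of a type. For each type $c$ choose at random two disjoint sets of $m$ core pairs of that type, its *pool* and its *reserve*. Let $P_c$ be the adjacency matrix of the pool. A core pair lies in a pool with probability $\frac12+\tilde O(n^{-0.48})$. Hence for each bounded function $\lambda$, (4) gives w.h.p.

$$\Big\|\sum_c\lambda(c)P_c-\tfrac12\big(\lambda(y_iy_j)\big)_{i,j\in Z}\Big\|_*=\tilde O(n^{0.51}).\tag{6}$$

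Fix a choice for which (6) holds with $\lambda=1_R$ and with $\lambda(c)=1_B(c)(1-\bar c)$, and for the reserves with $\lambda=1$.

For a cell $x$, let $\xi=\xi(x)\in S$ be closest to $x$ on the core, with ties broken using only the core. Let $k$ and $f$ be the numbers of core and of free variables at which $x$ and $\xi$ differ. Define
$$g_A(x)=\tfrac12(x^TAx-\xi^TA\xi).$$
Inequalities for $g_A$ are meant for all $x$. Let $J$ be the all-ones matrix. Expanding around $\xi$ gives

$$|g_A|\le2\|A\|_*(k+f),\qquad |g_A|\le2(\alpha k+\beta f),\qquad g_{-J}\le 2\Big|\sum_i\xi_i\Big|(k+f),\tag{7}$$

where $\alpha$ and $\beta$ bound the row sums of $A$ at core and at free variables. For matrices on the core, $f$ is omitted.

Suppose that $A$ is supported on core–free pairs. Call $\sum_wA_{vw}y_v(s)y_w(s)$ the *field* at the free variable $v$ in position $s$. If all fields are at least $\phi$, then

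$$g_A\le2\alpha k-2\phi f.\tag{8}$$

Finally, suppose that $p\propto\exp(\frac12x^TAx)$. Summing over the cells with a given $\xi(x)$ shows that, for $K\ge N^{44}$,

$$g_A\le-K(k+f)\quad\Longrightarrow\quad p(S^c)\le(1+e^{-K})^n-1\le 2ne^{-K}\le\zeta.\tag{9}$$

**Lemma 3.** Let $H$ be the restriction of $\sum_s\xi^s(\xi^s)^T$ to the core. Then $g_H\le-zk/(2N^4)$.

*Proof.* Let $\langle\cdot\rangle$ denote the average over $Z$. By (5), products of two or four distinct $\xi^s$ have average at most $\omega=n^{-0.4}$ in absolute value. Put $\hat x_s=\langle x\xi^s\rangle$, $\tau=\sum\hat x_s^2=x^THx/z^2$ and $u=k/z$.

Suppose $u\le1/(10N)$. One of the $|\hat x_s|$ equals $1-2u$, and each of the other coefficients differs by at most $2u$ from its value at $\xi$. So
$$2g_H/z^2\le-4u+4Nu(u+\omega)\le-3u.$$

Otherwise all $|\hat x_s|\le1-1/(5N)$. As $\xi^TH\xi\ge z^2$, it suffices to show that $\tau\le1-N^{-4}$. Assume not, and put $\ell=\sum\hat x_s\xi^s$. Up to errors $\tilde O(\omega)$,
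$$\langle\ell^2\rangle=\tau,\qquad\langle\ell^4\rangle=3\tau^2-2\sum\hat x_s^4,\qquad\langle(\ell-x)^2\rangle=1-\tau.$$
Hence the variance of $\ell^2$ is at least $2\tau(\tau-\max\hat x_s^2)-\tilde O(\omega)\ge1/(5N)$. But it is at most
$$\langle(\ell^2-1)^2\rangle\le(N+1)^2\langle(\ell-x)^2\rangle=O(N^{-2}),$$
a contradiction. $\square$

### 3.2. Resets and blocks

Define $t$ by $t+(1-t)h/d=r$. It stays in a compact subinterval of $(0,r)$. Put $q_0=t$ and $q_s=(1-t)/d$ for $s\ge1$. Let $q$ be the table giving mass $q_s/2$ to each of $\pm\xi^s$.

At $q$, a pair of type $c$ has the increment
$$\delta(c)=-\kappa-\operatorname{artanh}\sum_sq_sc(s)=O(\log N).$$
For $c\in R$ the marginal of $q$ is already $a_\varepsilon$. For $c\in B$ we have $-\delta(c)\asymp1$.

A *sweep* is a list of $N^5$ core pairs with types in $R$ such that

$$\|\mu\|_1\le N\max_{e\text{ in the list}}\|\mu_e\|_1\tag{10}$$

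for every signed measure $\mu$ on $S$ of total mass zero. A *reset* is a succession of $N^{35}$ sweeps. These notions do not depend on $\eta$.

A *random $R$-pair* is a uniform element of the union of the pools with types in $R$. By (5) and (6), it contains any given core variable with probability $(2+O(n^{-0.4}))/z$.

**Lemma 4.** W.h.p., $N^5$ independent random $R$-pairs form a sweep.

*Proof.* Put $\mu^\pm_s=\mu(\xi^s)\pm\mu(-\xi^s)$. If $e$ has type $c$ and contains $i$, then $\|\mu_e\|_1$ bounds both $|\mu^+\cdot c|$ and $|\mu^-\cdot y_i|$.

Write $\mu^+_s=-\mu_0^+/d+\nu_s$ for $s\ge1$, so that $\sum\nu_s=0$. For $c$ uniform in $R$,
$$E(\mu^+\cdot c)^2=\Big(1-\frac hd\Big)^2(\mu_0^+)^2+\frac d{d-1}\Big(1-\frac{h^2}{d^2}\Big)\|\nu\|_2^2\ge\tfrac12\|\mu^+\|_2^2.$$
For a random endpoint $i$, (5) gives $E(\mu^-\cdot y_i)^2\ge\frac12\|\mu^-\|_2^2$.

By (4), the sample means of $cc^T$ and $y_iy_i^T$ are w.h.p. within $O(N^{-1/2})$ of their expectations. In that case
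$$\max_e\|\mu_e\|_1^2\ge\tfrac13\max_\pm\|\mu^\pm\|_2^2\ge\tfrac13\|\mu\|_2^2\ge\|\mu\|_1^2/(6N).\qquad\square$$

Derivatives *along $S$* are taken among all tables with support $S$, symmetric or not. We use the coordinates $\log p$ modulo constants, with the norm $\max u-\min u$. The derivative of $T_e$ is $u\mapsto u-E_p(u\mid x_i,x_j)$, which has norm at most 2.

**Lemma 5.** Apply a reset to a table $p$ with $p(S^c)\le\zeta$ and $p\ge e^{-N^2}$ on $S$.

(i) The marginals being fitted have entries at least $e^{-O(N^2)}$.

(ii) From step $N^{20}$ on, the tables are within $e^{-N^2}$ of $q$. The last one is within $\sigma$ of $q$.

(iii) If $p(S^c)=0$, the derivative of the reset along $S$ has norm at most $e^{-N}$.

*Proof.* We quantify the standard argument for cyclic projections. First let $p(S^c)=0$. The divergence $D=D(q\|p)$ is at most $N^2$, and a step lowers it by
$$D(a_\varepsilon\|p_e)\ge\tfrac12\|a_\varepsilon-p_e\|_1^2=\tfrac12\|T_e(p)-p\|_1^2.$$
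In particular $D(a_\varepsilon\|p_e)\le N^2$, which gives (i).

If a sweep lowers $D$ by $\Delta$, the table travels a total distance at most $\sqrt{2N^5\Delta}$. Each marginal of the sweep equals $a_\varepsilon$ at some moment. So by (10), at the start of the sweep $\|p-q\|_1^2\le2N^7\Delta$.

We also have $D=O(N^4)\|p-q\|_1^2$. This follows from the $\chi^2$ bound if $\|p-q\|_1\le\frac12\min_S q$, and from $D\le N^2$ otherwise. Thus each sweep multiplies $D$ by at most $1-N^{-12}$, and (ii) follows with room to spare.

For (iii), first evaluate the derivatives at $q$, where they are orthogonal projections in $L^2(q)$. Suppose that a sweep lowers $\|u\|^2$ by $\Delta$, where $E_qu=0$. As before, $\|E_q(u\mid x_i,x_j)\|^2\le N^5\Delta$ for each of its pairs. Then (10) with $\mu=uq$ gives $\|u\|^2=O(N^8)\Delta$. So the sweep has norm at most $1-N^{-9}$.

After step $N^{20}$, the actual derivatives are within $\tilde O(e^{-N^2})$ of these projections. The total norm is therefore at most
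$$\tilde O(1)\,2^{N^{20}}(1-\tfrac12N^{-9})^{N^{35}-N^{15}}\le e^{-N}.$$

For general $p$, compare with $p$ conditioned on $S$, using
$$\|T_e(p)-T_e(p')\|_1\le2\|p-p'\|_1/\min p'_e.$$
The two orbits stay within $\zeta e^{O(N^{42})}$ of each other, which preserves (i) and (ii). $\square$

A *block* is a nonempty list of distinct pairs of one class, called its *head*, followed by a reset. Its *nominal* increments are those obtained by starting it at $q$. The *nominal matrix* of a list of blocks collects their nominal increments.

On a symmetric table supported on $S$, a pair of class $\pm c$ only rescales the two sets $\{\pm\xi^s:c(s)=1\}$ and $\{\pm\xi^s:c(s)=-1\}$. So a head started at $q$ ends at a table $p\ge2\varepsilon q$, for which $D(q\|p)=O(1)$. The nominal increments are therefore:

- $\delta(c)$ for the first pair, if its type is $c$;
- $0$ for a later pair of the head with the same type as its predecessor;
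- $-2\kappa$ for a later pair of the head with the opposite type;
- $O(1)$ for the pairs of the reset.

**Lemma 6.** Start a block at a symmetric table $p$ within $2\sigma$ of $q$. As long as the mass of $S^c$ has stayed at most $\zeta$, the next increment is within $O(e^{-N^2})$ of the nominal one. If this lasts to the end, the final table is within $\sigma$ of $q$. If $p(S^c)=0$, the derivative of the block along $S$ has norm at most $\frac14$.

*Proof.* By (3), the error is $O(N\sigma)$ at the first step and $O(\zeta)$ at each later step of the head. So the head ends within $\tilde O(\sigma)$ of the nominal table. In each of the next $N^{20}$ steps this distance grows by a bounded factor, so it stays below $e^{-N^2}$. After that, Lemma 5(ii) applies to both orbits.

If $p(S^c)=0$, the head does not change the conditional laws given any of its pairs. Its derivatives are thus orthogonal projections in the same space $L^2(p)$, and their product has norm $O(\sqrt N)$ in our norm. Now use Lemma 5(iii). $\square$

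Steps on core pairs act on the core marginal by the same formula (2). So for such steps Lemmas 5 and 6 also apply to the core marginal alone. Over a whole cycle, the errors in Lemma 6 sum to $o(1)$.

### 3.3. Holding the core in place

**Lemma 7.** Let $\Gamma$ be a set of core pairs with maximum degree at most $n^{0.71}$. There is a list of blocks, called a *round*, which consists of distinct pool pairs outside $\Gamma$, has maximum degree $O(N^{140})$, and has a nominal matrix $A$ with bounded entries and $g_A\le-k$.

*Proof.* Form a random block as follows. Choose a type $c\in B$ with probability $w(1-\bar c)/|\delta(c)|$, where $w\asymp2^{-N}$ is the normalizing constant. The head is one uniform pair from the pool of $c$. Follow it by $N^{40}$ independent random $R$-pairs, which w.h.p. form a reset. Whether or not they do, the increments from $q$ are $O(1)$. Let $Y$ be their matrix.

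The head contributes $-(w/m)\sum_{c\in B}(1-\bar c)P_c$ to $EY$. The matrix with entries $1-\overline{y_iy_j}$ is $J-H/N$, and $w/m\asymp z^{-2}$. So by (5) and (6) this contribution has the form
$$\beta_0z^{-2}\,(H/N-J+F),\qquad\beta_0\asymp1,\quad\|F\|_*=O(zn^{-\gamma}).$$

We claim that the remaining pairs only change $F$, within the same bound. The increments depend only on the sequence of types, and the construction of this sequence is invariant under permutations of $1,\dots,d$. Hence the expected total increment $\Delta$ of these pairs is spread evenly over the pools of $R$.

Let $\delta_j$ and $c_j$ be the increments and types in the block. W.h.p. the block returns to within $\sigma$ of $q$. By (3), the vector $E\sum_j\delta_jc_j$ is therefore constant up to $O(1/n)$. This vector equals
$$-w\sum_{c\in B}(1-\bar c)\,c\;-\;\Delta\,(1,h/d,\dots,h/d).$$
The first term would be a constant vector if the sum ran over all of $G$, so it is constant up to $O(n^{-\gamma})$. It follows that $\Delta=O(n^{-\gamma})$. The remaining pairs thus contribute row sums $O(n^{-\gamma}/z)$, which proves the claim.

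Take $zN^{100}$ independent blocks. By Lemma 3 and (7), the expectation of their total matrix satisfies $g\le-\frac13\beta_0N^{95}k$.

A row sum of $Y$ is always $O(N^{40})$ and has expectation $O(N^{40}/z)$. So $\|EY^2\|$ and $E(Y\xi)_i^2$ are $O(N^{80}/z)$. By (4), w.h.p. the total matrix is within $O(N^{91})$ of its expectation in $\|\cdot\|_*$, and all degrees are $O(N^{140})$.

Now delete each block which repeats a pair, or which contains a pair of $\Gamma$ or of an earlier block. A step hits a given pair with probability $O(n^{-1.97})$, and a given variable with probability $O(1/z)$. So, while the degree bound holds, the conditional probability that the next block contains a given variable and is deleted is $\tilde O(n^{0.71-1.97})\le n^{-1.2}$.

Since $z(zN^{100}n^{-1.2})^{10}=o(1)$, with probability $1-o(1)$ no variable lies in ten deleted blocks. The deletions then change the matrix by $O(N^{40})$ in $\|\cdot\|_*$, and (7) completes the proof. $\square$

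### 3.4. The ordering

The ordering consists of Stages 1 to 5, performed in this order. We choose them in the order 2, 1, 4, 3, 5. Stages 1 and 3 serve only to steer the uniform table in the first cycle.

**Stage 2** consists of $\lceil n^{0.7}\rceil$ disjoint rounds, obtained by repeated use of Lemma 7.

Apart from Stage 2 and the heads of Stage 5, we shall use $\tilde O(n^{1.55})$ pairs, and each free variable will lie in $\tilde O(n^{0.55})$ of them. Call a core variable *busy* once it lies in $n^{0.6}$ of these pairs. Call a pair *available* if it is unused and contains no busy variable. We choose only available pairs, $\tilde O(1)$ at a time, so each core variable lies in $O(n^{0.6})$ of them.

At any moment there are $\tilde O(n^{0.95})$ busy variables, and hence $\tilde O(n^{1.94})$ unavailable core pairs. The pools of $R$ contain at least a constant times $n^{1.97}$ pairs. So Lemma 4 always supplies a reset of distinct available pool pairs, and all further resets are chosen in this way. Moreover, all but $\tilde O(n^{0.96})$ types have an available pool pair.

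Let $v$ be a free variable and $y$ one of its two possible labels. Let $W(v,y)$ be the current set of core variables $w$ such that $\{v,w\}$ is available, $c=yy_w\in Q$, and the pool of $-c$ contains an available pair. For $w$ uniform in $W(v,y)$, by (5), the first and second moments of $c$ are within $\tilde O(n^{-0.03})$ of those of the uniform law on $Q$.

**Stage 1** is chosen by following the IPF from the uniform table. Take core variables $i,j$ and $l\ge2$ untouched free variables. Fit in order the edges of the path $i,v_1,\dots,v_l,j$.

The first $l$ increments equal $-\kappa$. Before the last step, the correlation of $v_l$ and $j$ is at most $r^2$ in absolute value, so the last increment satisfies $-\delta\asymp1$. Summing out $v_1,\dots,v_l$, we see that the core marginal is multiplied by a constant times $e^{\vartheta x_ix_j}$, where
$$\tanh\vartheta=(-r)^l\tanh\delta.$$
Thus $\vartheta$ has sign $(-1)^{l+1}$ and $|\vartheta|\asymp r^l$. Consequently, a discrepancy $b$ between the coupling of $i,j$ and a target value can be reduced by at least a constant times $\min(1,|b|)$ with one path.

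Let $A_1$ be the nominal matrix of the first round. For each of its $\tilde O(z)$ nonzero entries we use $\tilde O(1)$ paths of length $O(N)$. In this way we make the core marginal proportional to $\exp(\frac12x^TA_0x)$, where $A_0$ is within $n^{-2}$ of $N^{150}A_1$ in every entry.

After every $\lceil n^{0.1}\rceil$ of these steps, and after the last one, insert a *refresher*. It consists of $N$ pairs of free variables, one for each $s$. The class of the pair for $s$ is $\pm c$, where $c$ has a single $-1$, in position $s$. Choose all these pairs vertex-disjoint from each other and from the paths, which is possible as each class has $n/20$ free pairs. They do not affect the computation above.

End the stage with a reset. The stage has $\tilde O(z)$ pairs and maximum degree $\tilde O(1)$.

**Stage 4** consists of $\lceil n^{0.55}\rceil$ *lessons* for each free variable $v$ and each of its two possible labels $y$. For a lesson, choose $N^5$ distinct $w\in W(v,y)$ with
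$$\sum_wy(s)y_w(s)\le-1\quad\text{for all }s.$$
A random choice works by (4), since the expected sums are below $-N^{4.5}$. For each $w$ form a block whose head is a pool pair of type $-yy_w$, followed by $\{v,w\}$.

The nominal increment of $\{v,w\}$ is $-2\kappa$ if $y_v=y$, and $0$ if $y_v=-y$. So a lesson reinforces the label $y$ when it is present, and does no harm to the other label.

Call a labeling *good* if it satisfies two conditions:

- $|\sum_i\xi_i^s|\le n^{0.51}$ for all $s$;
- in every class, among the pairs which have a free endpoint and are not used in Stages 1 and 4, the numbers of the two types differ by at most $n^{0.51}$.

Under a random labeling, the types of these pairs within a class are independent and uniform, because they form a matching. So by (4) and (5), at least half of the labelings are good. Fix a good labeling $\eta^*$.

**Stage 3** is again chosen by following the first cycle from the uniform table, now with $S=S_{\eta^*}$. We first describe this orbit up to the end of Stage 2.

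We have $g_{A_0}\le-(N^{150}-1)k$. Each block started at $q$ returns to within $\sigma$ of $q$, so the numbers $\xi^TA_1\xi$, $\xi\in S$, differ by $\tilde O(z\sigma)$. The numbers $\xi^TA_0\xi$ therefore differ by $O(1)$. By (9), the core marginal satisfies the hypotheses of Lemma 5 at the reset of Stage 1.

This reset, and any unfinished round, contribute row sums $O(N^{140})$. Finished rounds only decrease $g$. By induction over the steps, (9) and Lemma 6 apply to the core marginal throughout Stage 2. At its end this marginal is within $\sigma$ of that of $q$, and the increments of Stage 2 satisfy $g\le-(n^{0.7}-1)k$.

For each free variable $v$ we now choose $N^{47}$ blocks. Each head is a single pair $\{v,w\}$ with $w\in W(v,y_v)$, and it will have a bounded increment. Two properties are maintained by induction.

- The cells with $k\ge1$ have total mass at most $\zeta$. Indeed, the increments of Stages 1 and 3 have row sums $\tilde O(n^{0.6})$ on the core. So replacing the core part of $x$ by that of $\xi(x)$ multiplies its mass by at least $\exp(\frac12n^{0.7}k)$.
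- Each block starts with a core marginal within $\sigma$ of that of $q$. Indeed, a step multiplies each mass by at least $\varepsilon$, so Lemma 5 applies after each head.

To choose $w$, let $m_s$ be $y_v(s)$ times the current conditional mean of $x_v$, given that $x=\xi^s$ on the core. With $c=y_vy_w$, the correlation of $v$ and $w$ is
$$\Lambda(c)+O(\sigma),\qquad\Lambda(c)=\sum_sq_sm_sc(s).$$
For $w$ uniform in $W(v,y_v)$, $\Lambda$ has variance $O(1/N)$, and its mean satisfies $|\bar\Lambda|\le t+o(1)$. Discard the fraction $O(1/N)$ of the $w$ for which $|\Lambda-\bar\Lambda|>(r-t)/2$. For the others, the increment is bounded, and
$$\delta=\delta_0+O(|\Lambda-\bar\Lambda|+\sigma),\qquad -\delta_0=\kappa+\operatorname{artanh}\bar\Lambda\asymp1.$$
For every $s$, the average of $\delta c(s)$ over these $w$ is therefore at least
$$|\delta_0|h'/d-O(N^{-1/2})\ge N^{-1/2}.$$

Let $\phi_s$ be the fields at $v$ accumulated in this stage. The step adds $\delta c(s)$ to $\phi_s$, and the average of $e^{-\delta c(s)/N}$ is at most $1-N^{-3/2}+O(N^{-2})$. So some $w$ multiplies $\sum_se^{-\phi_s/N}$ by at most $1-N^{-2}$, and we choose it. After $N^{47}$ blocks all $\phi_s\ge N^{45}$.

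In the first cycle, Stage 1 has row sums $O(1)$ at free variables. By (7) and (8), the increments of Stages 1 to 3 in this cycle satisfy

$$g\le-\tfrac12n^{0.7}k-N^{45}f.\tag{11}$$

By (9), the full table is now within $2\sigma$ of $q$.

**Stage 5** has one block for each class $\pm c\neq\pm\mathbf 1$. Choose all its resets first. The head then takes all unused pairs of the class, as follows.

- List the reserves of $c$ and of $-c$ alternately, each in random order.
- Insert every other unused core pair directly after a reserve pair of its own type.
- Append the unused pairs with a free endpoint, in uniformly random order.

Give the blocks independent uniform times in $[0,1]$, and perform them in order of time. Now **every pair occurs exactly once** in the ordering.

Fix a good labeling, and consider the expected nominal increments in a head. A reserve pair has expected increment $-2\kappa+\tilde O(1/m)$. The other core pairs have increment $0$.

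At least $n/21$ pairs are appended, because free–free pairs were used only in Stage 1. Let $b_c$ be the absolute difference between the numbers of the two types among them. Considering its predecessor, we see that each appended pair has expected increment $-\kappa+O((b_c+1)/n)$. The labeling is good and Stage 3 uses $\tilde O(n)$ pairs, so $\sum_c(b_c+1)/n=O(n^{0.51})$.

The matrices of the heads are independent weighted matchings of norm $O(\log N)$. Apply (4) to them, and (6) to the reserves. W.h.p., for all $\theta\in\{0,\frac1n,\dots,1\}$, the heads with time at most $\theta$ have nominal matrix

$$\theta\kappa(X-J)+F,\qquad\|F\|_*=\tilde O(n^{0.51}).\tag{12}$$

Here $X$ is the adjacency matrix of the pairs with a free endpoint that were used in Stages 1, 3 and 4. W.h.p. only $\tilde O(1)$ times fall between consecutive values of $\theta$. Then the heads in every initial segment of Stage 5 also have a matrix of the form (12).

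By Markov's inequality, we can fix Stage 5 so that this holds for $\eta^*$ and for at least half of the good labelings. Call these labelings *retained*. There are at least $2^{n-z-2}\ge2^{n-5n^{0.99}}$ of them.

### 3.5. The limit cycles

Fix a retained labeling. Combine the nominal increments of a lesson with its share of the term $\theta\kappa X$ in (12). If $y=y_v$, its pairs $\{v,w\}$ have weight $(\theta-2)\kappa\le-\kappa$, so it adds at least $\kappa$ to every field at $v$. If $y=-y_v$, they have weight $\theta\kappa$, and it adds a nonnegative amount. An unfinished lesson changes the fields by $O(N^5)$.

The rest of $X$ has degree $\tilde O(1)$ at free variables. The term $-\theta\kappa J$ is controlled by (7), since the labeling is good. So by (7) and (8), the nominal matrix of an initial segment of Stages 4 and 5 satisfies

$$g\le\begin{cases}\tilde O(n^{0.6})\,k+O(N^5)f&\text{always,}\\[2pt] \tilde O(n^{0.6})\,k-\kappa n^{0.55}f&\text{once Stage 4 is complete.}\end{cases}\tag{13}$$

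**Lemma 8.** Start a cycle at a symmetric table within $\sigma$ of $q$. As long as the mass of $S^c$ has stayed at most $\zeta$, the increments of the cycle, including the next one, satisfy $g\le n^{0.2}(k+f)$. If this lasts to the end, the final table is within $\sigma$ of $q$, and the increments of the whole cycle satisfy

$$g\le-n^{0.5}(k+f).\tag{14}$$

*Proof.* The pair for $s$ in a refresher separates each of $\pm\xi^s$ from all other cells of $S$. Fitting it gives both cells mass at least $\varepsilon-\zeta$. Every step multiplies masses by at least $\varepsilon$. So before the reset of Stage 1, the masses on $S$ stay above $\exp(-O(n^{0.1}))$, and after the last refresher they exceed $e^{-N^2}$. With Lemma 5, Stage 1 has row sums $\tilde O(n^{0.1})$ and ends within $\sigma$ of $q$.

From then on Lemma 6 applies, so we may use nominal increments. Each finished round contributes at most $-k$ to $g$, and an unfinished one at most $\tilde O(1)k$. Stage 3 contributes at most $\tilde O(n^{0.6})k+\tilde O(1)f$. Stages 4 and 5 are covered by (13). Adding these bounds gives the lemma. $\square$

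*Proof of (a).* Let $\mathcal K$ be the compact convex set of symmetric tables supported on $S$ and within $\sigma$ of $q$. By Lemma 8, $\Phi(\mathcal K)\subset\mathcal K$.

Stage 1 has fewer than $n$ steps, and more than $n$ blocks follow it. By Lemma 6, at each point of $\mathcal K$ the derivative of $\Phi$ along $S$ has norm at most $2^n4^{-n}$. Passing to the $\ell^1$ norm costs a factor $\tilde O(1)$. So $\Phi$ contracts $\mathcal K$ by a factor at most $\frac12$, and it has a fixed point $p_\eta\in\mathcal K$, whose support is $S$.

The map $\Phi$ is rational and is regular near $p_\eta$. It has the form $\Phi(p)(x)=p(x)M_x(p)$, where $M_x$ is the product of the ratios in (2). We have $M_\xi(p_\eta)=1$ for $\xi\in S$. Hence for $x\notin S$, (3) and (14) give
$$0<M_x(p_\eta)=e^{g(x)}<1.$$
The Jacobian of $\Phi$ at $p_\eta$, on the space of all tables, is thus block triangular. One diagonal block is the derivative along $S$. The other is diagonal, with entries $M_x(p_\eta)$, $x\notin S$. The spectral radius is less than one, so the cycle is attracting.

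The supports $S_\eta$ of the retained labelings are pairwise disjoint, and each has $2N=2\lceil\log_2n\rceil+2$ cells. This proves (a).

*Proof of (b).* Take $\eta=\eta^*$, and let $p^{(j)}$ be the table after $j$ cycles from the uniform one. In the first cycle, combine (11), (13) and Lemma 6. By induction over the steps of Stages 4 and 5, the accumulated increments satisfy $g\le-N^{44}(k+f)$, so (9) keeps the mass of $S^c$ at most $\zeta$. At the end of this cycle they satisfy (14), and $p^{(1)}$ is within $\sigma$ of $q$.

The same induction, with Lemma 8 and (9), continues through all later cycles. After $j$ cycles, $g\le-jn^{0.5}(k+f)$, and $p^{(j)}$ is within $\sigma$ of $q$. In particular $p^{(j)}(S^c)\to0$.

The table $p^{(j)}$ conditioned on $S$ belongs to $\mathcal K$, and $\Phi$ is Lipschitz near $\mathcal K$. Therefore, as $j\to\infty$,
$$\|p^{(j+1)}-p_{\eta^*}\|_1\le\tfrac12\|p^{(j)}-p_{\eta^*}\|_1+o(1).$$
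It follows that $p^{(j)}\to p_{\eta^*}$. $\square$
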